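# Sharp Low-Noise Bounds for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for bipartite ranking under low-noise conditions go back to Clémençon, Lugosi and Vayatis (2008). However, their optimality has remained unsettled, and the known surrogate bounds have the same exponents as in binary classification. What are the correct rates? We answer this question using an enhanced consistency bound whose non-constant factor is the fraction of the population with which a given instance is misordered. Under the standard noise condition with exponent $\alpha<1$, the minimax excess error for classes of VC dimension $V$ is of order $(V/n)^{(1+\alpha)/2}$, improving the known exponent $1/(2-\alpha)$. For $\alpha=1$, it is of order $(V/n)\log(en/V)$. We also determine the rate under the weaker Tsybakov condition on pairs, and give a single functional that governs the local minimax rate without any power-law assumption. The same tool raises the exponent of surrogate bounds from $(1+\alpha)/(2+\alpha)$ to the optimal $(1+\alpha)/2$. It also yields the minimax rate over Hölder classes in every dimension, with no assumption on the marginal distribution.

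## 1 Introduction

In bipartite ranking, a learner sees instances with binary labels and must order new instances so that the positive ones come first. This amounts to maximizing the area under the ROC curve (AUC). As in classification, learning is faster when few decisions are ambiguous. In classification, the resulting rates are well understood, with matching upper and lower bounds (Mammen and Tsybakov, 1999; Massart and Nédélec, 2006; Audibert and Tsybakov, 2007).

For ranking, Clémençon et al. (2008) introduced a low-noise condition and proved fast rates for empirical risk minimization (ERM). Clémençon and Robbiano (2011), Robbiano (2013) and Agarwal (2014) then analyzed plug-in rules, aggregation and surrogate losses, and obtained the exponents familiar from classification. To our knowledge, a matching lower bound is known only for some Hölder classes under a strong density assumption. Are the other exponents optimal, and if not, what replaces them?

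We show that they are not optimal and find the optimal ones (Table 1). Our starting point is an idea of Mao, Mohri and Zhong (2025). They compare conditional regrets through factors that depend on the hypothesis and the instance. In low-noise classification, they then control the factor by the target error itself. Their ranking results compare two surrogate losses and involve no noise condition. We apply their idea to the misranking loss, where the appropriate factor is a conditional disagreement probability.

| Setting | Previous exponent | Optimal exponent |
|---|---|---|
| VC class, uniform noise condition | $\frac1{2-\alpha}$ (Clémençon et al., 2008) | $\frac{1+\alpha}2$ |
| VC class, pairwise noise condition | $\frac{1+\kappa}{2+\kappa}$ (classification of pairs) | $\frac{2(1+\kappa)}{4+\kappa}$ |
| Surrogate bound, uniform noise condition | $\frac{1+\alpha}{2+\alpha}$ (Agarwal, 2014) | $\frac{1+\alpha}2$ |
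| $s$-Hölder class on $[0,1]^d$, general marginal | $\frac{s(1+\alpha)}{(2+\alpha)s+d}$ (Robbiano, 2013, for bounded densities) | $\frac{s(1+\alpha)}{2s+d}$ |

*Table 1: Exponents of $V/n$ (first two rows), of the surrogate excess error (third row) and of $1/n$ (last row).*

Section 3 presents the general tool and the functional that summarizes the noise. Section 4 applies it to surrogate losses. Section 5 treats ERM and minimax rates, first for general noise (Section 5.1) and then under power-law conditions (Section 5.2). Section 6 treats Hölder classes. Related work is discussed in Appendix A, and the proofs are in Appendices B to E.

## 2 Preliminaries

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, and let $(X',Y')$ be an independent copy. We write $\eta(x)=\mathbb P(Y=+1\mid X=x)$ and denote the law of $\eta(X)$ by $F_\eta$. For a law $F$ on $[0,1]$, let $F(u,t)=F([u-t,u+t])$. The $L_2$ norm under the data distribution is $\|\cdot\|$, and $W_2$ is the quadratic Wasserstein distance. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We assume the usual measurability conditions for suprema.

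**Bipartite ranking.** A *ranking rule* is an antisymmetric function $r\colon\mathcal X^2\to\{-1,0,1\}$. A scoring function $h$ is identified with the rule $\operatorname{sgn}(h(x)-h(x'))$, where $\operatorname{sgn}0=0$. The misranking loss is $1_{y\ne y'}(1-y\,r(x,x'))/2$. The rule $r^*$ defined by $\eta$ is optimal, and the excess error of $r$ is
$$
\Lambda(r)=\mathbb E\big[|\eta(X)-\eta(X')|\,D_r(X,X')\big],\qquad D_r=\tfrac12|r-r^*|.
$$
The function $D_r$ is symmetric and takes values in $[0,1]$. The AUC deficit of $r$ is $\Lambda(r)$ divided by $2\,\mathbb P(Y=1)\,\mathbb P(Y=-1)$.

**Surrogate losses.** For a loss $\ell(h,x,y)$ and a hypothesis set $\mathcal H$, the conditional regret $\Delta\mathcal C_{\ell,\mathcal H}(h,x)$ is $\mathbb E[\ell(h,x,Y)\mid X=x]$ minus its infimum over $\mathcal H$. We write $\mathsf D_\ell(h)=\mathbb E[\Delta\mathcal C_{\ell,\mathcal H}(h,X)]$. This is the estimation error of $h$ plus the minimizability gap of $\mathcal H$. When $\mathcal H$ contains all measurable functions, it is the excess surrogate error.

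**Noise conditions.** Condition $\mathsf N(\alpha,\kappa)$ holds with constant $B\ge1$ if, for all $t>0$,
$$
\sup_u F_\eta(u,t)\le Bt^\alpha
\qquad\text{and}\qquad
\mathbb P\big(|\eta(X)-\eta(X')|\le t\big)\le Bt^\kappa .
$$
The first inequality is the *uniform* condition of Clémençon and Robbiano (2011). Up to the constant, it follows from the condition $\sup_x\mathbb E|\eta(x)-\eta(X')|^{-\alpha}\le B$ of Clémençon et al. (2008). The second inequality is the *pairwise* condition, that is, Tsybakov's condition for classifying pairs.

The uniform condition implies the pairwise one with $\kappa=\alpha$. Conversely, the pairwise condition implies the uniform one with $\alpha=\kappa/2$, since $F_\eta(u,t)^2\le\mathbb P(|\eta(X)-\eta(X')|\le2t)$. Neither exponent can exceed one. We may therefore assume $0\le\kappa/2\le\alpha\le\kappa\le1$, and we set
$$
\theta=\frac{1+\kappa}{2+\kappa-\alpha}.
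$$
The uniform condition alone gives $\theta=(1+\alpha)/2$. The pairwise condition alone gives $\theta=2(1+\kappa)/(4+\kappa)$.

## 3 A general tool for low-noise ranking bounds

**Background on enhanced bounds.** In low-noise classification, Mao et al. (2025) weight the conditional regret by a factor $\beta(h,x)$ built from the indicator that $h$ disagrees with the Bayes classifier at $x$. Hölder's inequality turns it into a global factor $\gamma(h)$, which the noise condition bounds by a power of the target error. Applying this argument to pairs gives the exponent $(1+\kappa)/(2+\kappa)$. It does not use the fact that scores and labels belong to single instances.

**The factor and the noise modulus.** We instead average the disagreement over the second instance:
$$
\beta(r,x)=\mathbb E\,[D_r(x,X')],\qquad \gamma(r)=\|\beta(r,\cdot)\| .
$$
An instance can be misordered with many others at little cost only if many others have nearly the same value of $\eta$. To quantify this, let $F$ be a law on $[0,1]$, let $\lambda>0$, and define
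$$
\mu_\lambda(u)=\max\{m\in[0,1]\colon F(u,\lambda m)\ge m\},
\qquad
\omega_F(\epsilon)=\inf_{\lambda>0}\Big\{\frac\epsilon\lambda+\lambda\,\mathbb E_{U\sim F}\big[\mu_\lambda(U)^2\big]\Big\}.
$$
The maximum is attained because $F(u,\cdot)$ is non-decreasing. We call $\omega_F$ the *noise modulus*.

**Theorem 1.** *Let $\epsilon\ge0$, and let $F$ be a law on $[0,1]$ with $W_2^2(F_\eta,F)\le\epsilon$, for example $F=F_\eta$. Then every ranking rule $r$ satisfies*
$$
\sqrt\epsilon\;\gamma(r)\le\tfrac12\Lambda(r)+8\,\omega_F(\epsilon).
$$

Thus, any enhanced bound of the form $\Lambda(r)\le\gamma(r)\sqrt\epsilon$ implies $\Lambda(r)\le16\,\omega_F(\epsilon)$.

**Lemma 2.** *The function $\omega_F$ is concave and non-decreasing. It satisfies $\omega_F(a\epsilon)\le a\,\omega_F(\epsilon)$ for $a\ge1$, and $\epsilon\le\omega_F(\epsilon)\le2\sqrt\epsilon$ for $\epsilon\le1$. Under $\mathsf N(\alpha,\kappa)$, we have $\omega_{F_\eta}(\epsilon)\le2B\epsilon^\theta$.*

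Both results are proved in Appendix B.

## 4 Surrogate losses

We first apply the tool to surrogate losses whose minimization estimates $\eta$.

**Theorem 3 (Enhanced bound for the misranking loss).** *Assume that there are a non-decreasing function $g$ and a constant $K$ such that $(g(h(x))-\eta(x))^2\le K\,\Delta\mathcal C_{\ell,\mathcal H}(h,x)$ for all $h\in\mathcal H$ and $x\in\mathcal X$. Then, for every $h\in\mathcal H$,*
$$
\Lambda(h)\le2\gamma(h)\sqrt{K\mathsf D_\ell(h)}
\qquad\text{and}\qquad
\Lambda(h)\le64\,\omega_{F_\eta}\big(K\mathsf D_\ell(h)\big).
$$
*In particular, under $\mathsf N(\alpha,\kappa)$, we have $\Lambda(h)\le128B\,(K\mathsf D_\ell(h))^\theta$.*

The assumption is strong properness in the sense of Agarwal (2014). Table 2 lists three standard examples, valid whenever $\{h(x)\colon h\in\mathcal H\}=\mathbb R$ for all $x$.

| Loss | $\ell(h,x,y)$ | $g(v)$ | $K$ |
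|---|---|---|---|
| Squared | $(y-h(x))^2$ | $(1+v)/2$ | $1/4$ |
| Logistic | $\log(1+e^{-yh(x)})$ | $1/(1+e^{-v})$ | $1/2$ |
| Exponential | $e^{-yh(x)}$ | $1/(1+e^{-2v})$ | $1/2$ |

*Table 2: Losses covered by Theorem 3.*

If $\eta(X)$ has a bounded density, the AUC deficit is therefore at most *linear* in the excess logistic loss. The previous exponent in this case approached $2/3$. The next result shows that no further improvement is possible.

**Theorem 4 (Tightness).** *Let $\ell$ be a loss in Table 2, let $\mathcal H$ contain all measurable functions, and let $\epsilon\in(0,1]$.*

1. *For every law $F$ on $[1/4,3/4]$, there are a distribution with $W_2^2(F_\eta,F)\le\epsilon$ and an $h$ such that $\mathsf D_\ell(h)\le\epsilon$ and $\Lambda(h)\ge c\,\omega_F(\epsilon)$.*
2. *There are a distribution satisfying $\mathsf N(\alpha,\kappa)$ with an absolute constant and an $h$ such that $\mathsf D_\ell(h)\le\epsilon$ and $\Lambda(h)\ge c\,\epsilon^\theta$.*

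Theorem 3 is proved in Appendix B and Theorem 4 in Appendix D.

## 5 Empirical risk minimization and minimax rates

Let $\mathcal R$ be a class of ranking rules. We say that it has VC dimension at most $V$ if the family of sets $\{r=1\}\subseteq\mathcal X^2$ does. Given $n\ge2$ i.i.d. labeled examples, let $\widehat r\in\mathcal R$ minimize the average misranking loss over all pairs of distinct examples. We assume $1\le V\le n$. In the lower bounds, a *learner* may be randomized and may return any ranking rule.

### 5.1 General noise

**Theorem 5.** *Let $F$ be a law on $[0,1]$ with $W_2^2(F_\eta,F)\le V/n$. If $|\mathcal R|\le2^V$, then*
$$
\mathbb E\,\Lambda(\widehat r)\le2\inf_{r\in\mathcal R}\Lambda(r)+C\,\omega_F\Big(\frac Vn\Big).
$$
*If $\mathcal R$ has VC dimension at most $V$, the same bound holds with $\omega_F\big(\frac Vn\log\frac{en}V\big)$.*

**Theorem 6 (Local minimax lower bound).** *For every law $F$ on $[1/4,3/4]$, there is a class $\mathcal R$ of at most $2^V$ scoring functions with the following property. Every learner has expected excess error at least $c\,\omega_F(V/n)$ under some distribution with $r^*\in\mathcal R$ and $W_2^2(F_\eta,F)\le V/n$.*

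For classes of size $2^V$, the worst-case minimax rate near each such $F$ is thus $\omega_F(V/n)$, up to absolute constants. ERM attains it without knowing $F$. Some neighborhood of $F$ is needed in the lower bound, since every rule is optimal when $F_\eta$ is a point mass.

### 5.2 Power-law noise

For $\alpha<1$, a finer argument removes the logarithm for all VC classes.

**Theorem 7.** *Assume $\mathsf N(\alpha,\kappa)$, and let $\mathcal R$ have VC dimension at most $V$. Then*
$$
\mathbb E\,\Lambda(\widehat r)\le2\inf_{r\in\mathcal R}\Lambda(r)+C_\alpha B\,\rho_n,
\qquad
\rho_n=\begin{cases}(V/n)^\theta&\text{if }\alpha<1,\\ (V/n)\log(en/V)&\text{if }\alpha=1,\end{cases}
$$
*where $C_\alpha$ depends only on $\alpha$.*

**Theorem 8 (Minimax lower bound).** *There is an absolute constant $B_0$ such that, for all $\alpha,\kappa$ and $5\le V\le n$, some class $\mathcal R$ of scoring functions of VC dimension at most $V$ has the following property. Every learner has expected excess error at least $c\rho_n$ under some distribution that satisfies $r^*\in\mathcal R$ and $\mathsf N(\alpha,\kappa)$ with constant $B_0$. If $\alpha=\kappa<1$, this distribution also satisfies $\sup_x\mathbb E|\eta(x)-\eta(X')|^{-\alpha}\le B_0/(1-\alpha)$.*

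These two theorems determine the minimax rate up to constants. By the last statement, $(V/n)^{(1+\alpha)/2}$ is also the exact rate under the original condition of Clémençon et al. (2008). It is polynomially faster than their rate for every $\alpha\in(0,1)$. The upper bounds of this section are proved in Appendix C and the lower bounds in Appendix D.

## 6 Smooth conditional probabilities

Let $\mathcal P(s,L,\alpha,B)$ be the set of distributions on $[0,1]^d\times\{-1,+1\}$ such that $\eta$ has Hölder norm $\|\eta\|_{C^s}\le L$ and the uniform noise condition holds with exponent $\alpha$ and constant $B$. The marginal of $X$ is arbitrary.

A marginal satisfies the *strong density assumption* (Audibert and Tsybakov, 2007) if it has a density bounded above and away from zero on its support, and the support fills a fixed fraction of every ball of radius at most one centered in it.

**Theorem 9.** *Let $d\ge1$, $s,L>0$ and $\alpha\in(0,1]$. There is a learner such that*
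$$
\sup_{\mathcal P(s,L,\alpha,B)}\mathbb E\,\Lambda\le C B\,n^{-\frac{s(1+\alpha)}{2s+d}} .
$$
*If $B\ge B_1$, this supremum is at least $c\,n^{-s(1+\alpha)/(2s+d)}$ for every learner. If $\alpha s<d$ or $\alpha=1$, the lower bound holds even under the strong density assumption, with density constants depending only on $d$. Here $c$, $C$ and $B_1$ depend only on $(d,s,L,\alpha)$.*

The proof is in Appendix E. In classification, dropping the strong density assumption slows the minimax rate (Audibert and Tsybakov, 2007). Theorem 9 shows that it does not do so in ranking when $\alpha s<d$ or $\alpha=1$.

## 7 Discussion

**Role of the non-constant factor.** An error of size $t$ in the estimate of $\eta(x)$ costs $t^2$ in squared loss. In classification, it can cause a conditional regret of order $t$ if $x$ is near the decision boundary, so the worst predictor concentrates its errors there. In ranking, it affects only the partners $x'$ whose value of $\eta$ is within about $t$ of $\eta(x)$. The uniform condition limits their mass to order $t^\alpha$ for every $x$. The factor $\beta(r,x)$ records this effect, which accounts for the term $-\alpha$ in the denominator of $\theta$.

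**Scope.** Our lower bounds for VC classes concern the worst class of a given dimension. The local lower bound assumes that $F$ is supported away from $0$ and $1$. For infinite VC classes and general $F$, a logarithmic gap remains in the argument of $\omega_F$. Theorems 7 and 8 show that this logarithm is sometimes necessary and sometimes not. We do not determine the Hölder rate over marginals with bounded density when $\alpha<1$ and $\alpha s\ge d$.

## 8 Conclusion

We determined the minimax rates of low-noise bipartite ranking for VC classes and for Hölder classes with arbitrary marginals, together with the optimal surrogate bounds. In each case, the gain over earlier results comes from measuring disagreement one instance at a time and controlling the resulting factor by the ranking error.

## References

- S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 15, 2014.
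- J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.
- P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.
- V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 2014.
- J. Cheshire, V. Laurent and S. Clémençon. Active bipartite ranking. *NeurIPS*, 2023.
- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.
- S. Clémençon and S. Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. *ICML*, 2011.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 69, 1995.
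- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.
- W. Kotłowski, K. Dembczyński and E. Hüllermeier. Bipartite ranking through minimization of univariate loss. *ICML*, 2011.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 27, 1999.
- A. Mao, M. Mohri and Y. Zhong. Enhanced $\mathcal H$-consistency bounds. *ALT*, 2025.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.
- M. Mohri and Y. Zhong. Mind the gap: Structure-aware consistency in preference learning. arXiv:2604.27733, 2026.
- D. Nolan and D. Pollard. U-processes: Rates of convergence. *Annals of Statistics*, 15, 1987.
- S. Robbiano. Upper bounds and aggregation in bipartite ranking. *Electronic Journal of Statistics*, 7, 2013.
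- R. P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61, 1993.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1, 1935.

## Appendix A. Related work

The closest work is that of Clémençon et al. (2008). They analyze ERM through the Hoeffding decomposition, show that the degenerate part is negligible, and bound the variance of the linear part through a conditional disagreement probability. We follow these steps. Their variance bound is of order $\Lambda^\alpha$. Under the same assumption, inequality (1) below gives the order $\Lambda^{2\alpha/(1+\alpha)}$. In smooth parametric models, the analysis of the maximum rank correlation estimator by Sherman (1993) already gives an asymptotic excess error of order $1/n$.

Square-root surrogate bounds for ranking are due to Kotłowski et al. (2011) and Agarwal (2014). The low-noise exponent $(1+\alpha)/(2+\alpha)$ of Agarwal (2014) rests on a comparison inequality of Clémençon and Robbiano (2011). The latter authors obtained the rate of Theorem 9 under the strong density assumption, with a lower bound in a special case requiring $\alpha s\le1$. Robbiano (2013) gave adaptive procedures and treated densities that are only bounded above. Mohri and Zhong (2026) prove ranking bounds under margin constraints on the hypotheses. A quantity that balances a gap in $\eta$ against the nearby mass, similar in spirit to $\mu_\lambda$, appears in the work of Cheshire et al. (2023) on active ranking.

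Bounding a disagreement factor by the target error goes back at least to Bartlett et al. (2006). The formulation with hypothesis- and instance-dependent factors is that of Mao et al. (2025). Our lower bounds use the methods of Assouad and Fano, as applied to classification by Audibert and Tsybakov (2007) and Massart and Nédélec (2006). The first construction in Appendix E adapts the idea of Whitney (1935) for building smooth functions with many critical values.

## Appendix B. Proofs of the general tool and the surrogate bound

### B.1 Proof of Theorem 1

Couple $X$ with $U\sim F$ so that $\mathbb E(\eta(X)-U)^2\le\epsilon$, and let $(X',U')$ be an independent copy. Fix $\lambda>0$ and a value $(x,u)$, and write $\beta=\beta(r,x)$.

Suppose that $\beta/2>\mu_\lambda(u)$. Then $F(u,\lambda\beta/2)<\beta/2$. Since $D_r\le1$,
$$
\mathbb E\big[|u-U'|\,D_r(x,X')\big]\ge\frac{\lambda\beta}2\Big(\beta-F\big(u,\tfrac{\lambda\beta}2\big)\Big)\ge\frac{\lambda\beta^2}4 .
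$$
Otherwise, $\beta^2\le4\mu_\lambda(u)^2$. In both cases,
$$
\lambda\,\beta(r,x)^2\le4\,\mathbb E\big[|u-U'|\,D_r(x,X')\big]+4\lambda\,\mu_\lambda(u)^2. \tag{1}
$$
The triangle inequality, the symmetry of $D_r$ and the Cauchy–Schwarz inequality give
$$
\mathbb E\big[|U-U'|D_r\big]\le\Lambda(r)+2\,\mathbb E\big[|U-\eta(X)|\,\beta(r,X)\big]\le\Lambda(r)+2\sqrt\epsilon\,\gamma(r).
$$
We now use the AM–GM inequality and then the expectation of (1):
$$
16\sqrt\epsilon\,\gamma(r)\le\lambda\gamma(r)^2+\frac{64\epsilon}\lambda
\le4\Lambda(r)+8\sqrt\epsilon\,\gamma(r)+4\lambda\,\mathbb E\mu_\lambda(U)^2+\frac{64\epsilon}\lambda .
$$
Rearranging and taking the infimum over $\lambda$ proves the theorem. ∎

### B.2 Proof of Lemma 2

The function $\omega_F$ is an infimum of non-negative, non-decreasing affine functions. This gives concavity, monotonicity and the scaling inequality. The choice $\lambda=\sqrt\epsilon$ gives $\omega_F(\epsilon)\le2\sqrt\epsilon$. If $\lambda\le1$, then $\epsilon/\lambda\ge\epsilon$. If $\lambda\ge1$, then $\mu_\lambda=1$ on $[0,1]$, so the second term is at least one. Hence $\omega_F(\epsilon)\ge\epsilon$ for $\epsilon\le1$.

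Now let $F=F_\eta$ and assume $\mathsf N(\alpha,\kappa)$. Then $\mu_\lambda\le B(\lambda\mu_\lambda)^\alpha$ wherever $\mu_\lambda>0$.

If $\alpha=1$, then $\mu_\lambda=0$ for all $\lambda<1/B$, and so $\omega_F(\epsilon)\le B\epsilon$.

If $\alpha<1$, take $t=\epsilon^{1/(2+\kappa-\alpha)}$ and $\lambda=t^{1-\alpha}/B$. Then $(\lambda\mu_\lambda)^{1-\alpha}\le\lambda B=t^{1-\alpha}$, so $\lambda\mu_\lambda\le t$. It follows that $\mu_\lambda(u)\le F(u,t)$ and $\lambda\mu_\lambda(u)^2\le tF(u,t)$. The pairwise condition then yields
$$
\omega_F(\epsilon)\le B\epsilon t^{\alpha-1}+Bt^{1+\kappa}=2B\epsilon^\theta .\qquad∎
$$

### B.3 Proof of Theorem 3

Let $f=g\circ h$. If $\eta(x)>\eta(x')$ and $D_h(x,x')>0$, then $h(x)\le h(x')$, and hence $f(x)\le f(x')$. In that case,
$$
\eta(x)-\eta(x')\le|f(x)-\eta(x)|+|f(x')-\eta(x')|.
$$
By symmetry and the Cauchy–Schwarz inequality,
$$
\Lambda(h)\le2\,\mathbb E\big[|f(X)-\eta(X)|\,\beta(h,X)\big]\le2\gamma(h)\|f-\eta\|.
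$$
Theorem 1 with $\epsilon=4\|f-\eta\|^2$, together with Lemma 2, gives
$$
\Lambda(h)\le16\,\omega_{F_\eta}\big(4\|f-\eta\|^2\big)\le64\,\omega_{F_\eta}\big(\|f-\eta\|^2\big). \tag{2}
$$
The claims follow from $\|f-\eta\|^2\le K\mathsf D_\ell(h)$ and Lemma 2. ∎

## Appendix C. Proofs of the upper bounds for ERM

Set $\epsilon=V/n$. For $z=(x,y)$ and $z'=(x',y')$, the excess loss of $r$ is the symmetric kernel
$$
q_r(z,z')=\tfrac14(y-y')(r^*-r)(x,x').
$$
It satisfies $|q_r|\le D_r$ and has mean $\Lambda(r)$. Let $\widehat\Lambda(r)$ be its U-statistic, let $g_r(z)=\mathbb E\,q_r(z,(X',Y'))$, and let $P_n$ be the empirical measure. The Hoeffding decomposition reads
$$
\widehat\Lambda(r)-\Lambda(r)=2(P_n-P)g_r+R_n(r),
$$
where $R_n(r)$ is a degenerate U-statistic. We use three known facts.

**(F1)** For every probability measure $Q$ on $\mathcal X^2$ and $\tau\in(0,1]$, the class $\mathcal R$ has an $L_2(Q)$-cover of radius $\tau$ and size at most $(C/\tau)^{CV}$. This follows from Haussler (1995), since $r(x,x')=1_{r(x,x')=1}-1_{r(x',x)=1}$.

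**(F2)** $\mathbb E\sup_{r\in\mathcal R}|R_n(r)|\le CV/n$. This is the maximal inequality for degenerate U-processes of Nolan and Pollard (1987), combined with (F1). See also Clémençon et al. (2008).

**(F3)** Let $\mathcal G$ be a class with envelope $H\le b$. Suppose that it has $L_2(Q)$-covers of radius $\tau\|H\|_{L_2(Q)}$ and size $(A/\tau)^v$ for all finitely supported $Q$ and $\tau\in(0,1]$, where $A\ge e$ and $v\ge1$. If $\sup_{g\in\mathcal G}\|g\|\le\sigma\le\|H\|$, then
$$
\Big(\mathbb E\sup_{g\in\mathcal G}|(P_n-P)g|^2\Big)^{1/2}\le C\Big(\sigma\sqrt{\frac{vL}n}+\frac{bvL}n\Big),\qquad L=\log\frac{A\|H\|}\sigma .
$$
For the first moment, this is Corollary 5.1 of Chernozhukov et al. (2014). The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Chapter 6) extends it to the second moment, at the cost of a constant factor and an additive term $Cb/n$.

Since $\widehat r$ minimizes $\widehat\Lambda$, we have $\mathbb E\widehat\Lambda(\widehat r)\le\inf_{\mathcal R}\Lambda$. The decomposition and (F2) therefore give
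$$
\tfrac12\mathbb E\Lambda(\widehat r)\le\inf_{\mathcal R}\Lambda+\Psi+C\epsilon,
\qquad
\Psi=\mathbb E\sup_{r\in\mathcal R}\Big\{2|(P_n-P)g_r|-\tfrac12\Lambda(r)\Big\}. \tag{3}
$$

**Lemma 10.** *Let $S\subseteq\mathcal X^2$ satisfy $\mathbb P((x,X')\in S)\le b$ for all $x$ and $\mathbb P((X,X')\in S)\le p$. Let $g_{r,S}(z)=\mathbb E[q_r(z,(X',Y'))1_S(x,X')]$. For every $\sigma>0$, there is a random variable $Z\ge0$ such that*
$$
|(P_n-P)g_{r,S}|\le Z\,(\sigma+\|g_{r,S}\|)\quad\text{for all }r\in\mathcal R,
\qquad
\mathbb EZ^2\le C\Big(\epsilon L+\frac{b^2\epsilon^2L^2}{\sigma^2}\Big),
$$
*where $L=\log(e+\sqrt{bp}/\sigma)$. If $|\mathcal R|\le2^V$, one can take $L=1$.*

**Proof.** The function $H(z)=\sqrt{b\,\mathbb P((x,X')\in S)}$ is an envelope of the functions $g_{r,S}$, with $H\le b$ and $\|H\|^2\le bp$. By the Cauchy–Schwarz inequality,
$$
|g_{r,S}(z)-g_{r',S}(z)|^2\le b\,\mathbb E\big[1_S(x,X')\,|r-r'|^2(x,X')\big].
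$$
Integrating with respect to a probability measure $Q$ gives
$$
\|g_{r,S}-g_{r',S}\|_{L_2(Q)}\le\|H\|_{L_2(Q)}\,\|r-r'\|_{L_2(Q')},
$$
where $Q'$ is $Q_X\otimes P_X$ conditioned on $S$. By (F1), these functions satisfy the covering condition of (F3) with $A=C$ and $v=CV$.

The functions $\sigma g_{r,S}/(\sigma+\|g_{r,S}\|)$ satisfy it too, after discretizing the scalar multiplier in $[0,1]$. Their norms are at most $\min(\sigma,\|H\|)$. Apply (F3) to them with this radius, and let $Z$ be their maximal deviation divided by $\sigma$.

For a finite class, each function $g_{r,S}/(\sigma+\|g_{r,S}\|)$ has variance at most one and is bounded by $b/\sigma$. Bernstein's inequality and a union bound give the claim with $L=1$. ∎

### C.1 Proof of Theorem 5

Let $\epsilon'=\epsilon$ in the finite case and $\epsilon'=\epsilon\log(e/\epsilon)$ in the VC case, so that $\epsilon\le\epsilon'\le1$. Apply Lemma 10 with $S=\mathcal X^2$, $b=p=1$ and $\sigma=\sqrt{\epsilon'}$. This gives $\mathbb EZ^2\le C\epsilon'$.

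Since $|g_r(z)|\le\beta(r,x)$, we have $\|g_r\|\le\gamma(r)$. Theorem 1, applied with $4Z^2+\epsilon$ in place of $\epsilon$, shows that for all $r\in\mathcal R$,
$$
2|(P_n-P)g_r|-\tfrac12\Lambda(r)\le2Z\sigma+2Z\gamma(r)-\tfrac12\Lambda(r)\le2Z\sigma+8\,\omega_F(4Z^2+\epsilon).
$$
By Jensen's inequality and Lemma 2, $\Psi\le C\epsilon'+C\omega_F(\epsilon')\le C\omega_F(\epsilon')$. Inequality (3) completes the proof. ∎

### C.2 Proof of Theorem 7

For $\alpha=1$, combine Theorem 5 with Lemma 2. Assume now that $\alpha<1$.

Let $t=\epsilon^{1/(2+\kappa-\alpha)}$ and $t_k=2^kt$, where $k$ runs from $0$ to the first index with $t_k\ge1$. Thus $t_k\le2$ for all these $k$. Partition $\mathcal X^2$ into the sets
$$
S_0=\{|\eta(x)-\eta(x')|\le t\},\qquad S_k=\{t_{k-1}<|\eta(x)-\eta(x')|\le t_k\}\quad(k\ge1).
$$
Let $\Lambda_k(r)$ be the contribution of $S_k$ to $\Lambda(r)$. Then $\Lambda(r)=\sum_k\Lambda_k(r)$ and $g_r=\sum_kg_{r,S_k}$.

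Apply Lemma 10 to $S_k$ with
$$
b_k=Bt_k^\alpha,\qquad p_k=Bt_k^\kappa,\qquad \sigma_k=b_k\sqrt\epsilon/t_k .
$$
Since $b_kp_k/\sigma_k^2=2^{k(2+\kappa-\alpha)}$, the logarithmic factor is at most $C(k+1)$. Also, $b_k^2\epsilon^2/\sigma_k^2=\epsilon t_k^2\le4\epsilon$. Hence $\mathbb EZ_k^2\le C(k+1)^2\epsilon$.

Next, $\|g_{r,S_k}\|^2\le b_k\,\mathbb E[D_r1_{S_k}]$. For $k=0$, this is at most $b_0p_0=\sigma_0^2$. For $k\ge1$, it is at most $2b_k\Lambda_k(r)/t_k$. Therefore, for all $k$ and $r$,
$$
2|(P_n-P)g_{r,S_k}|-\tfrac12\Lambda_k(r)
\le4Z_k\sigma_k+2Z_k\sqrt{\frac{2b_k\Lambda_k(r)}{t_k}}-\tfrac12\Lambda_k(r)
\le4Z_k\sigma_k+\frac{4Z_k^2b_k}{t_k}.
$$
The right-hand side does not depend on $r$, and its expectation is at most $C(k+1)^2\epsilon b_k/t_k$. Summing over $k$ gives
$$
\Psi\le CB\,\epsilon\,t^{\alpha-1}\sum_{k\ge0}(k+1)^22^{-(1-\alpha)k}\le\frac{CB}{(1-\alpha)^3}\,\epsilon^\theta .
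$$
Since $\epsilon\le\epsilon^\theta$, the result follows from (3). ∎

## Appendix D. Proofs of the lower bounds (Theorems 4, 6 and 8)

Consider distributions with a common marginal and conditional probabilities $\eta_\sigma\colon\mathcal X\to[1/8,7/8]$, indexed by $\sigma\in\{-1,1\}^V$. We call this family an *$(\epsilon,A)$-hypercube* if there are a partition $\mathcal X_0,\dots,\mathcal X_V$ of $\mathcal X$, sets $T_j\subseteq\mathcal X_j\times\mathcal X_0$ for $1\le j\le V$, and a function $w\ge0$ such that:

- (a) $\sigma_j(\eta_\sigma(x)-\eta_\sigma(x'))\ge w(x)$ for all $\sigma$ and all $(x,x')\in T_j$;
- (b) $\|\eta_\sigma-\eta_{\sigma'}\|^2\le\epsilon/(20V)$ whenever $\sigma$ and $\sigma'$ differ in one coordinate;
- (c) the numbers $A_j=\mathbb E[w(X)1_{T_j}(X,X')]$ satisfy $\sum_jA_j\ge A$.

**Lemma 11.** *Consider an $(\epsilon,A)$-hypercube. If $\epsilon\le V/n$, every learner has expected excess error at least $A/2$ for some $\sigma$. If $V=1$, the scoring function $\eta_{-1}$ has excess error at least $2A$ under $\eta_{+1}$.*

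**Proof.** The sets $T_j$ and their transposes are disjoint. By (a),
$$
\Lambda_\sigma(r)\ge\sum_j\mathbb E\big[w\,1_{T_j}(1-\sigma_jr)\big]=\sum_jA_j\,(1-\sigma_ja_j(r)),
$$
where $a_j(r)\in[-1,1]$ does not depend on $\sigma$. The rule defined by $\eta_{-1}$ equals $-1$ on $T_1$ wherever $w>0$, which gives the second claim.

For Bernoulli laws with parameters $u,u'\in[1/8,7/8]$, the Kullback–Leibler divergence is at most $\frac{64}7(u-u')^2$. By (b), the divergence between the sample laws of two neighbors is thus at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\sigma$, the learner's output $r$ therefore satisfies $\mathbb E[\sigma_ja_j(r)]\le1/2$ for every $j$. This gives the first claim. ∎

### D.1 A hypercube for a general law

Fix a law $F$ on $[1/4,3/4]$, $\epsilon\in(0,1]$ and $V\ge1$. Write $M(\lambda)=\mathbb E\mu_\lambda(U)^2$. Let $\lambda$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $\lambda^2M(\lambda)\ge\epsilon$. It exists because $M(1)=1$ and $M\le1$. Using $\lambda/2$ in the definition of $\omega_F$ gives $\omega_F(\epsilon)\le4\epsilon/\lambda$.

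Set $q=\epsilon/(320\lambda^2M(\lambda))\le1/320$ and $\delta(u)=\lambda\mu_\lambda(u)\le1$. Let $X=(U,J)$, where $U\sim F$ and $J$ are independent, $\mathbb P(J=0)=1-q$, and $\mathbb P(J=j)=q/V$ for $1\le j\le V$. Let $\mathcal X_j=\{J=j\}$. Put $\eta_\sigma(u,0)=u$. For $j\ge1$, let $\eta_\sigma(u,j)$ be $u+2\sigma_j\delta(u)$ clipped to $[1/8,7/8]$.

Let $T_j$ consist of the pairs $((u,j),(u',0))$ with $|u-u'|\le\delta(u)$. The gap in (a) is at least $\min(\delta(u),1/8)$, so we can take $w=\delta/8$. The squared distance in (b) is at most $16q\lambda^2M(\lambda)/V=\epsilon/(20V)$. Since $F(u,\delta(u))\ge\mu_\lambda(u)$,
$$
\sum_jA_j\ge\frac{q(1-q)}8\,\lambda M(\lambda)\ge c\,\frac\epsilon\lambda\ge c\,\omega_F(\epsilon).
$$
We thus have an $(\epsilon,c\,\omega_F(\epsilon))$-hypercube. Moreover, $W_2^2(F_{\eta_\sigma},F)\le4q\lambda^2M(\lambda)\le\epsilon$ for all $\sigma$.

### D.2 A hypercube for power-law noise

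Fix $\epsilon\in(0,1]$ and $V\ge1$, and set
$$
t=\tfrac1{16}\epsilon^{1/(2+\kappa-\alpha)},\qquad k=\lceil t^{\kappa-2\alpha}\rceil,\qquad q=\tfrac14t^{\kappa-\alpha}.
$$
Since $\alpha\le\kappa\le2\alpha$, we have $q\le1/4$ and $t^{\kappa-2\alpha}\le k\le2t^{\kappa-2\alpha}$.

An instance consists of three independent variables: a type, an index $I$ uniform on $\{0,\dots,k-1\}$, and a variable $\zeta$ uniform on $[0,1]$. Write $U=\frac14+\frac I{4k}+t\zeta$. The types are as follows.

- Each type $j\in\{1,\dots,V\}$ has probability $q/V$, and there $\eta_\sigma=U+2\sigma_jt$.
- The *reference* type has probability $q$, and there $\eta_\sigma=U$.
- The *background* type has probability $1-2q$, and there $\eta_\sigma=\frac14+\frac\zeta2$.

The last two types form $\mathcal X_0$. Let $T_j$ pair the instances of type $j$ with the reference instances that have the same index $I$. Then (a) holds with $w=t$. The squared distance in (b) is $16t^2q/V\le\epsilon/(64V)$. Finally, $\sum_jA_j=tq^2/k\ge t^{1+\kappa}/32$. We thus have an $(\epsilon,c\,\epsilon^\theta)$-hypercube.

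It remains to verify the noise conditions. An interval of radius $v$ meets at most $8k(v+t)+1$ of the $k$ intervals that support $U$. Its probability under the law of $U$ is therefore at most $C(v+\min(1,v/t)/k)$. The same holds for the laws of $U\pm2t$. Since $q/k\le t^\alpha$,
$$
\sup_uF_{\eta_\sigma}(u,v)\le C\big(v+t^\alpha\min(1,v/t)\big). \tag{4}
$$
For the pairwise condition, pairs that contain a background instance contribute at most $Cv$. The other pairs contribute at most $2q$ times the bound (4). Hence
$$
\mathbb P\big(|\eta_\sigma(X)-\eta_\sigma(X')|\le v\big)\le C\big(v+t^\kappa\min(1,v/t)\big).
$$
For $v\le1$, these two bounds are at most $Cv^\alpha$ and $Cv^\kappa$. So $\mathsf N(\alpha,\kappa)$ holds with an absolute constant. For $0<\alpha<1$, inequality (4) also gives
$$
\mathbb E|u-\eta_\sigma(X)|^{-\alpha}\le1+\alpha\int_0^1v^{-\alpha-1}F_{\eta_\sigma}(u,v)\,dv\le\frac C{1-\alpha}.
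$$

### D.3 Proof of Theorem 4

Take $V=1$ in D.1 or D.2, let $\eta=\eta_{+1}$, and let $h=g^{-1}\circ\eta_{-1}$. The function $h$ ranks as $\eta_{-1}$ does, so Lemma 11 gives the lower bounds on $\Lambda(h)$.

Write $f=\eta_{-1}$. The conditional regret is $4(f-\eta)^2$ for the squared loss and the Bernoulli divergence for the logistic loss. For the exponential loss, it is
$$
\frac{(f-\eta)^2}{f(1-f)\big(\sqrt{\eta e^{-h}}+\sqrt{(1-\eta)e^h}\big)^2}\le\frac{(f-\eta)^2}{4f(1-f)\sqrt{\eta(1-\eta)}}.
$$
For $f,\eta\in[1/8,7/8]$, all three are at most $10(f-\eta)^2$. By (b), $\mathsf D_\ell(h)\le\epsilon$. ∎

### D.4 Proof of Theorems 6 and 8

Take $\epsilon=V/n$ and $\mathcal R=\{\eta_\sigma\}$. This class has at most $2^V$ elements, and so has VC dimension at most $V$. Lemma 11 applied to D.1 proves Theorem 6. Applied to D.2, it proves Theorem 8 when $\alpha<1$. It also proves it when $\alpha=1$ and $n/V$ is below any fixed constant.

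It remains to treat $\alpha=\kappa=1$ with $n/V$ large. Let
$$
V'=\lfloor V/5\rfloor,\qquad m=n/V',\qquad N=\lceil m/\log m\rceil,\qquad p=1/(2V'N).
$$
Let $X=(U,J)$, where $U$ is uniform on $[1/4,3/4]$ and $J$ is independent of $U$. The variable $J$ equals $0$ with probability $1/2$, and equals each pair $(j,l)\in[V']\times[N]$ with probability $p$. For $\sigma\in[N]^{V'}$, put $\eta_\sigma=U+1/8$ if $J=(j,\sigma_j)$ for some $j$, and $\eta_\sigma=U$ otherwise. The law of $\eta_\sigma(X)$ has density at most $2$, so $\mathsf N(1,1)$ holds with $B=4$.

*VC dimension.* On $k$ given pairs, the rule defined by $\eta_\sigma$ depends only on which of at most $2k$ values of $J$ are selected by $\sigma$. At most $V'$ of them are selected. For $k=5V'$, there are thus at most $(10e)^{V'}<2^k$ patterns. Hence the class $\{\eta_\sigma\}$ has VC dimension at most $V$.

*Reduction to testing.* Let $T_{j,l}$ be the set of pairs with $J=(j,l)$, $J'=0$ and $\frac1{32}\le u'-u\le\frac3{32}$. These sets all have the same probability, which is at least $cp$. On $T_{j,l}$, the difference $\eta_\sigma(x)-\eta_\sigma(x')$ is at least $1/32$ if $l=\sigma_j$, and at most $-1/32$ otherwise.

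Let $a_{j,l}$ be the mean of the learner's rule $r$ on $T_{j,l}$, and let $\widehat\sigma_j$ maximize $a_{j,l}$ over $l$. If $\widehat\sigma_j\ne\sigma_j$, then $(1-a_{j,\sigma_j})+(1+a_{j,\widehat\sigma_j})\ge2$. Therefore
$$
\Lambda_\sigma(r)\ge cp\sum_j1_{\widehat\sigma_j\ne\sigma_j}.
$$

*Testing error.* If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between their sample laws is at most $\frac{64}7\cdot\frac{2np}{64}\le\frac16\log m$. Let $\sigma$ be uniformly random. Fano's inequality, applied conditionally on the other coordinates, gives
$$
\mathbb P(\widehat\sigma_j\ne\sigma_j)\ge1-\frac{\frac16\log m+\log2}{\log N}\ge\frac12
$$
for large $m$. The average excess error is thus at least $cpV'\ge c(\log m)/m\ge c\rho_n$. ∎

## Appendix E. Proof of the Hölder rates (Theorem 9)

In this appendix, constants may depend on $(d,s,L,\alpha)$.

### E.1 Upper bound

The $[0,1]$-valued functions in the Hölder ball have a sup-norm cover $\mathcal F$ of radius $\tau$ with $\log|\mathcal F|\le C\tau^{-d/s}$ (Kolmogorov and Tikhomirov, 1959). Let $\widehat f$ be the least squares fit to the labels $(1+Y_i)/2$ over $\mathcal F$. For every marginal, the oracle inequality for finite classes (Györfi et al., 2002, Theorem 7.1) gives
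$$
\mathbb E\|\widehat f-\eta\|^2\le2\tau^2+C\,\frac{1+\log|\mathcal F|}n .
$$
With $\tau=n^{-s/(2s+d)}$, the right-hand side is at most $C\tau^2$. By (2), Lemma 2 with $\kappa=\alpha$, and Jensen's inequality, $\mathbb E\Lambda(\widehat f)\le CB\tau^{1+\alpha}$.

### E.2 Lower bound

We give two constructions with a common form. Each uses a small parameter $t$ and disjoint cubic cells of side $\ell\asymp t^{1/s}$. The *core* of a cell is the concentric cube of half the side. For a cell $Q$, let $\phi_Q$ be a rescaled copy of a fixed smooth bump, supported inside $Q$ and equal to one on its core.

Half of the cells, $Q_1,\dots,Q_V$ with $V\asymp\ell^{-d}$, are *signed*. The others are *reference* cells. The marginal is supported on the cores and gives all cells the same probability. We set
$$
\eta_\sigma=\frac12+c_0\Big(\psi+t\sum_{j=1}^V\sigma_j\phi_{Q_j}\Big),
$$
where the function $\psi$ will have three properties:

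- (i) $\|\psi\|_{C^s}\le C$.
- (ii) The law of $\psi(X)$ gives mass at most $Cv^\alpha$ to each interval of radius $v$.
- (iii) For each $x$ in the support within a signed cell, the set of reference points $x'$ with $|\psi(x)-\psi(x')|\le t/2$ has probability at least $ct^\alpha$.

These properties suffice. The sum of bumps has $C^s$ norm at most $Ct\ell^{-s}\le C$. So for small $c_0$, property (i) gives $\|\eta_\sigma-\frac12\|_{C^s}\le L$ and $\eta_\sigma\in[1/8,7/8]$. Here, as usual, the Hölder constraint is understood modulo additive constants, since $\eta$ already takes values in $[0,1]$.

The law of $\eta_\sigma(X)$ is dominated by the sum of three translates of the law of $c_0\psi(X)$. Thus (ii) gives the uniform noise condition with some constant $B_1$.

Let $T_j$ consist of the pairs in (iii) with $x\in Q_j$. Then (a) holds with $w=c_0t/2$, and $\sum_jA_j\ge ct^{1+\alpha}$. Neighbors satisfy $\|\eta_\sigma-\eta_{\sigma'}\|^2\le Ct^{2+d/s}$. In both constructions, consecutive admissible values of $t$ have bounded ratios. We can therefore choose $t\asymp n^{-s/(2s+d)}$ so that this squared distance is at most $1/(20n)$. The proof of Lemma 11 uses only this bound and (a), so it gives the lower bound $ct^{1+\alpha}$, as required.

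**Case $\alpha s<d$.** Start from $[0,1]$. At level $j\ge1$, delete a central gap of length $g_j=2^{-j}/(2j^2)$ from each remaining interval. The total deleted length is less than $1/2$. So the level-$j$ intervals have length between $2^{-j-1}$ and $2^{-j}$, and they are at least $g_j$ apart.

By mollification, there is a smooth function $b_j$ that equals $0$ on the left children at level $j$, equals $1$ on the right children, and satisfies $\|b_j\|_{C^s}\le Cg_j^{-s}$.

Let $a=2^{-1/\alpha}\le1/2$ and $t=a^{dJ}$ for an integer $J\ge1$. Then $t^{1/s}\le2^{-J}$. Divide each product of level-$J$ intervals into $N^d$ equal cells, where $N=2\lceil2^{-J}t^{-1/s}\rceil$. Declare half of the cells in each product to be signed. Let the marginal be uniform on the union of the cores. Let $\zeta_Q(x)\in[0,1]$ be the relative position of $x_1$ in the cell $Q$, and define
$$
\psi(x)=\sum_{j=1}^J\sum_{i=1}^da^{d(j-1)+i}\,b_j(x_i)+t\sum_Q\phi_Q(x)\,\zeta_Q(x).
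$$

The first sum has $C^s$ norm at most $C\sum_j2^{-j(d/\alpha-s)}j^{2s}$, which is bounded because $\alpha s<d$. The second sum has norm at most $C$. This proves (i).

The variable $\psi(X)$ is distributed as $\sum_{l=1}^{dJ}a^l\xi_l+t\zeta$, where the $\xi_l$ are independent fair bits and $\zeta$ is independent and uniform on $[1/4,3/4]$. Since $a\le1/2$, the $2^l$ possible sums of the first $l$ terms are $a^l$-separated, and the remaining terms add at most $2a^l$. For $t\le v<1$, choose $l\le dJ$ with $a^l\le v<a^{l-1}$. An interval of radius $v$ then has mass at most $C2^{-l}\le Cv^\alpha$. For $v<t$, use that the density of $\psi(X)$ is at most $2t^{\alpha-1}$. This proves (ii).

For (iii), take the reference cores in the same level-$J$ product as $x$. They have probability $2^{-dJ}/2=t^\alpha/2$.

At every level, the support fills at least a fraction $4^{-d}$ of each product of intervals. It also fills a fraction $2^{-d}$ of each cell. Hence the strong density assumption holds.

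**Case $\alpha s\ge1$.** For an integer $N\ge1$, let $\ell=1/(3N)$, $t=\ell^s$ and $m=\lfloor\ell t^{-\alpha}\rfloor$. Then $m\ge1$ and $mt\le\ell$. The signed cells tile $[0,1/3]^d$. The reference cells are their translates by $2/3$ in the first coordinate.

In each core, keep the points whose first coordinate lies in one of $m$ intervals of length $t/2$, placed with period $\ell/(2m)$. Let the marginal be uniform on the kept points. Let $\psi$ be a fixed smooth function that equals $x_1$ for $x_1\le1/3$ and $x_1-2/3$ for $x_1\ge2/3$. Property (i) is immediate.

The law of $\psi(X)$ is uniform on $Nm\asymp t^{-\alpha}$ intervals of length $t/2$, whose left endpoints are at least $t^\alpha/2$ apart. An interval of radius $v$ thus has mass at most $Ct^{\alpha-1}v$ if $v\le t$, and at most $C(v+t^\alpha)$ otherwise. This proves (ii).

For (iii), take the reference points whose value of $\psi$ lies in the same short interval as $\psi(x)$. They have probability $1/(2Nm)\ge ct^\alpha$.

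If $\alpha=1$, the short intervals fill at least half of each period, so the strong density assumption holds.

Since $d\ge1$, the two cases cover all values of the parameters. ∎
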